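# Online Allocation from Historical Traces: Two Suffice, One Does Not, and the Exact Price of K

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online resource allocation when the controller knows the arrival process only through $K$ historical traces. One trace is known to give constant regret if every request type keeps arriving at a rate bounded away from zero. We remove this assumption and compare, process by process, with *informed* policies that know the law of the arrivals.

For generic rewards and time-varying, hidden Markov-modulated arrivals with bounded mixing time, we prove the following for every $K\ge2$, up to polylogarithmic terms. If an informed policy loses more than $x$ against hindsight with probability $\delta$, then our policy loses more than $O(x)$ with probability at most $\delta^{K/(K+4)}$. In particular, *two traces give polylogarithmic regret whenever some informed policy has a loss with bounded third moment*. The exponent is exact for every $K$. If only the informed expected regret is bounded, the optimal regret is $\widetilde\Theta(T^{2/(K+4)})$.

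A single trace obeys the same law in the multi-secretary problem. With three resources, however, it can force regret $\Omega(\sqrt T)$ on instances where an informed policy never loses anything.

## 1. Introduction

A controller that allocates a fixed stock to a stream of requests seldom knows the law of that stream. It has a handful of earlier episodes, or *traces*, which can be regarded as draws from the same law. Banerjee, Gurvich and Vera (2020) asked what such data is worth. They showed that one trace can give regret independent of the horizon $T$, even under time-varying and correlated arrivals.

Their theorem assumes that the remaining demand of every type is always large compared with the noise. Each decision then has so wide a margin that a crude forecast is as good as an exact one. The assumption fails as soon as a fare class closes or a product goes out of season. Some such instances force regret $\Omega(\sqrt T)$ on every policy, while others allow an informed controller constant or even zero regret. This leaves a general question:

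*When low regret is possible with full knowledge of the process, is it possible with a few traces?*

We answer this question for every number of traces, up to logarithmic factors. With $K\ge2$ traces, one can match in expectation what an informed policy achieves in the $L^{1+4/K}$ norm, and no smaller norm will do. The second trace has a special role. One trace cannot reveal which parts of the demand are random, and with several resources this information can be indispensable.

The upper bound rests on two observations. First, the horizon splits into polylogarithmically many epochs, within each of which the conditional law of total demand barely changes. Second, if our policy has used one control more often than an informed policy, then it has used another control less often. A policy that always selects the least risky control can therefore charge its risk to the informed policy, one epoch at a time. Each comparison takes place in a fixed dimension, so estimation errors do not accumulate over the horizon.

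### 1.1. Related Work

Constant regret with a known distribution is due to Arlotto & Gurvich (2019), Bumpensanti & Wang (2020), Vera & Banerjee (2021) and Vera et al. (2021). Our rule is a plug-in variant of the Bayes selector of Vera & Banerjee, which minimizes the probability of disagreeing with the hindsight solution. Besbes et al. (2022) bound the regret of a simulation-based policy in terms of reference algorithms, using many simulated scenarios. When types disappear, informed regret can be $\Omega(\sqrt T)$. Arlotto et al. (2026) give an example and, for one resource and known probabilities, obtain constant gaps to the optimal online policy.

With one sample per period and arbitrary independent arrivals, Balseiro et al. (2023) obtain $\widetilde O(\sqrt T)$ regret. Ghuge et al. (2025) and Faw et al. (2026) obtain $(1-\varepsilon)$-approximations for large budgets. These guarantees do not improve when the informed regret is small. The polylogarithmic single-sample bounds of Feng et al. (2026) and Xu et al. (2026) assume minimum arrival probabilities or smoothness and non-degeneracy.

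The closest work is that of Banerjee et al. (2020). Within their class of processes their bound is stronger than ours: it is constant, uses one trace, and allows ties in rewards. Our results cover all mixing processes. To our knowledge, the tail comparison, the exponent $K/(K+4)$, and the separation of one trace from two in this model are new.

Our proofs use the Gaussian coupling of Zaitsev (1987) and a conditioning device of Berkes et al. (2014). Estimating variance from level crossings is familiar in volatility estimation (e.g., Fukasawa, 2010).

## 2. Problem Setting and Summary of Results

There are $d$ resources with initial stock $S\in\mathbb N^d$, and $n$ request types. Time runs forward, $t=1,\dots,T$, with $T\ge3$. In period $t$ a request of type $\xi_t=j$ arrives, and the controller picks a control $u\in\mathcal U_j$, where $|\mathcal U_j|\le U$. It earns $r_{uj}\ge0$ and consumes $A_{uj}\in\mathbb N^d$, which must be in stock. Every $\mathcal U_j$ contains a rejection, which earns and consumes nothing. A *null* type has no other control.

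Let $N_t\in\mathbb N^n$ count the arrivals of each type up to period $t$. Put $Z=N_T$ and $F_t=Z-N_t$. The hindsight problem for demand $z$ is

$$\max\Big\{r\cdot x:\ Ax\le S,\ \ \sum_{u}x_{uj}=z_j\ \ \forall j,\ \ x\ge0\Big\}.\tag{1}$$

The *loss* $L^\pi\ge0$ of a policy $\pi$ is the value of (1) at $z=Z$ minus the reward that $\pi$ collects. Its *regret* is $\mathbb E L^\pi$.

A *$K$-trace policy* sees $K\le T$ independent copies of $(\xi_1,\dots,\xi_T)$ in advance. Their counts are written $\widehat N^k_t$ and $\widehat F^k_t$. An *informed policy* is any non-anticipating policy, and it may depend on the law of the process. We set

$$R_p=\inf_{\pi\text{ informed}}\big(\mathbb E (L^\pi)^p\big)^{1/p},\qquad \alpha=\frac K{K+4},\qquad \ell=\ln T .$$

Thus $R_1$ is the regret of the optimal dynamic program. Constants $c,C$ depend only on the controls, $A$ and $r$, and may change from line to line. They never depend on $S$, $T$, $K$ or the arrival process. The notation $\widetilde O$ hides factors $C\ell^C$.

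**Example 2.1 (Multi-Secretary).** There is one resource. Each non-null type can be accepted, which uses one unit, or rejected. Acceptance rewards are positive and distinct.

### 2.1. Overview of our Results

The table gives the optimal worst-case regret of trace-based policies, up to logarithmic factors, for generic rewards and bounded mixing time. The formal statements are in Section 4.

| Informed benchmark | $K=1$, general | $K=1$, multi-secretary | $K=2$ | any $K\ge2$ |
|---|---|---|---|---|
| $R_1=O(1)$ | $T^{1/2}$ | $T^{2/5}$ | $T^{1/3}$ | $T^{2/(K+4)}$ |
| $R_{1+4/K}=O(1)$ | $T^{1/2}$ | $1$ | $1$ | $1$ |

One algorithm attains all these bounds, and it needs no knowledge of $R_p$.

### 2.2. Application to Specific Problems

The model includes online packing (network revenue management), edge-weighted matching, and generalized assignment with integer sizes.

Consider the linear space of pairs $(g,s)$ with $Ag+s=0$ and $\sum_u g_{uj}=0$ for all $j$. A *circuit* is a nonzero element whose support is minimal. Up to scaling there are finitely many circuits. We call the rewards *generic* if $r\cdot g\ne0$ for every circuit.

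This condition excludes finitely many hyperplanes of reward vectors, and it always holds in Example 2.1. It does not restrict stocks or demands, so degenerate fluid programs are allowed. It does exclude exact ties, as in unweighted matching. We leave open whether the same upper bounds hold with ties.

### 2.3. Stochastic Generative Models for Arrivals

Let $(M_t)$ be a time-inhomogeneous Markov chain on a finite state space of any size, with any initial law. Given the chain, the requests are independent, and the law of $\xi_t$ depends only on $t$ and $M_t$. Arrival probabilities may vanish and may change arbitrarily between periods.

The process has *mixing time at most $\tau$* if, for every $t$, the laws of $M_{t+\tau}$ given any two values of $M_t$ are within total variation $1/2$. Independent arrivals have $\tau=1$.

Our algorithm knows $\tau$ but never sees the chain. Informed policies may even observe $M_t$ in period $t$.

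## 3. The Data-Driven Least-Risk Algorithm

Under generic rewards, (1) has a unique solution $Y(z)$ (Lemma 5.1). We extend it to $z\in\mathbb R^n$ by $Y(z)=Y(z^+)$. After seeing $\xi_t$, we forecast the total demand by

$$\widehat Z_t=N_t+\frac1K\sum_{k=1}^K\widehat F^k_t .$$

When $K\ge2$ we also estimate the covariance of the remaining demand. Set

$$B=\tau\lceil15\log_2T\rceil,\qquad b=B\ell^2,\qquad \lambda=B\ell^5 .$$

Cut the horizon into $m$ *blocks* of lengths between $B$ and $2B$, ending at times $t_1<\dots<t_m=T$. (Use one block if $T<B$.) Fix a $T^{-2}$-net $\mathcal V$ of the unit sphere of $\mathbb R^n$, of size polynomial in $T$.

For $i\in[m]$ and $v\in\mathcal V$, follow the walk $v\cdot(\widehat N^1_{t_a}-\widehat N^2_{t_a})$ for $a=i,\dots,m$, with an anchor at its starting point. Whenever the walk is at distance at least $b$ from the anchor, record a *crossing* and move the anchor to the current position. Put

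$$q_i(v)=\lambda^2+\tfrac12b^2\cdot(\text{number of crossings}),\qquad 
\widehat\Sigma_i\in\arg\min_{\Sigma\succeq0}\ \max_{v\in\mathcal V}\Big|\frac{v^\top\Sigma v}{q_i(v)}-1\Big| .$$

> **Least-Risk (ALG)**
>
> Set all counters $X_{uj}=0$. In period $t$, lying in block $i$, with $\xi_t=j$:
>
> 1. If $K\ge2$, let $\widehat G_t=\mathcal N(\widehat Z_t,\widehat\Sigma_i)$. Select a control $u$ that minimizes the *risk* $\widehat G_t\{z:Y_{uj}(z)<X_{uj}+1\}$.
> 2. If $K=1$, select a control $u$ that maximizes the *score* $Y_{uj}(\widehat Z_t)-X_{uj}$.
> 3. Increase $X_{uj}$ by one. Execute $u$ if the stock permits, and reject otherwise.

The risk estimates the probability that the hindsight solution has no room for one more use of $u$. An additive error of $T^{-12}$ in the risks does not affect our proofs, so they can be estimated with polynomially many LP solves. The rule for $K=1$ is a version of RABBI (Banerjee et al., 2020): while $X\le Y(\widehat Z_t)$, its scores are those obtained by re-solving from the current stock.

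## 4. Analysis

We use two requirements.

**R1** *Generic Rewards:* as defined in Section 2.2.

**R2** *Mixing:* the arrivals have mixing time at most $\tau$.

**Theorem 4.1.** *Assume R1 and R2. There is a constant $C$ such that the following hold with $\Pi=C\ell^C$.*

*(a) For every $K\ge1$, $\ \mathbb P[L^{\rm ALG}>\Pi\sqrt{\tau T}]\le T^{-2}$.*

*(b) Suppose that $K\ge2$, or that $K=1$ and the problem is multi-secretary. For every informed policy $\pi$ and every $x\ge\Pi\tau$,*

$$\mathbb P[L^{\rm ALG}>Cx]\ \le\ \Pi\cdot\mathbb P[L^\pi>x]^{K/(K+4)}+T^{-2}.$$

**Corollary 4.2.** *In the setting of (b), let $1\le p\le1+4/K$ and $\theta=pK/(K+4)$. Then*

$$\mathbb E L^{\rm ALG}=\widetilde O\big(\tau+R_p^{\theta}\,(\tau T)^{(1-\theta)/2}\big).$$

*In particular, the regret is both $\widetilde O(\tau+R_{1+4/K})$ and $\widetilde O\big(\tau+R_1^{K/(K+4)}(\tau T)^{2/(K+4)}\big)$.*

This trade-off is tight, already with one resource and two rewards.

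**Theorem 4.3.** *Consider the multi-secretary problem with rewards $1$ and $2$ and a null type. Let $T/\tau$ exceed an absolute constant, and let $K\ge1$. Take $p,\theta$ as above and $\tau\le R\le\sqrt{\tau T}$. For every $K$-trace policy there is an instance satisfying R2 with $R_p\le R$ on which the regret is at least*

$$c\,\ell^{-3/2}R^\theta(\tau T)^{(1-\theta)/2}.$$

The number $4$ has a simple explanation. Suppose the informed decision is $z$ standard deviations away from failing. A forecast error of $\nu$ standard deviations makes it look worse by $\nu$, and can make a rival decision look better by $\nu$. The learner may therefore choose a rival whose true margin is only $z-2\nu$. The forecast error and the subsequent failure have joint probability about $\exp\{-\frac12[K\nu^2+(z-2\nu)^2]\}$, and

$$\min_\nu\big[K\nu^2+(z-2\nu)_+^2\big]=\alpha z^2\qquad(z\ge0),\tag{2}$$

with the minimum at $\nu=2z/(K+4)$.

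Finally, the restriction on $K=1$ in Theorem 4.1(b) cannot be dropped, and part (a) is tight for one trace.

**Theorem 4.4.** *There is a packing problem with three resources and generic rewards that has the following property. If $T/\tau$ exceeds an absolute constant, then every one-trace policy has regret at least $c\sqrt{\tau T}$ on some instance satisfying R2 in which an informed policy has loss identically zero.*

For $\tau=1$, both lower bounds use independent arrivals.

## 5. Proofs of Main Results

In the upper bounds we may assume that $T$ is large and $T\ge B$. Otherwise they follow from $L^{\rm ALG}\le CT$. Put

$$\epsilon=T^{-12},\qquad\Delta=B\ell^9 .$$

Unmarked norms are Euclidean or operator norms. "With high probability" (w.h.p.) means with probability at least $1-T^{-k}$ for any prescribed constant $k$, with $C$ allowed to depend on $k$. We freely intersect polynomially many such events.

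If $Q$ is a sum of independent variables in $[0,\beta]$, Bernstein's inequality gives

$$\big|\sqrt Q-\sqrt{\mathbb EQ}\big|\le C\sqrt{\beta\ell}\quad\text{w.h.p.}\tag{3}$$

By the triangle inequality in $\mathbb R^2$, (3) also holds for a sum of two such sums, even if the two are dependent.

### 5.1. The Hindsight Program

**Lemma 5.1.** *Under R1, problem (1) has a unique solution $Y(z)$. There are constants $\gamma,\kappa>0$ such that:*

1. *$r\cdot(Y(z)-x)\ge\gamma\|Y(z)-x\|_1$ for every feasible $x$;*
2. *$\|Y(z)-Y(z')\|_\infty\le\kappa\|z-z'\|$;*
3. *$L^{\rm ALG}\le C\max_{u,j}(X_{uj}-Y_{uj}(Z))^+$, where $X$ is the final counter vector.*

*Proof.* Let $Y$ be optimal and $x$ feasible. With slack variables included, $x-Y$ is a sum of circuits $g$ that agree with it in sign in every coordinate (Rockafellar, 1969). Each $Y+g$ is feasible, so $r\cdot g\le0$. By R1 and the finiteness of the set of circuit directions, $r\cdot g\le-\gamma\|g\|_1$. Summing gives item 1 and uniqueness.

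Item 2 is the Lipschitz continuity of LP solutions in the right-hand side (Mangasarian & Shiau, 1987).

For item 3, suppose a selected control is blocked by resource $i$. It raises the cumulative selected consumption of $i$ by at least one unit, to a level above $S_i$. Hence resource $i$ blocks at most $(AX-S)_i^+\le(A(X-Y)^+)_i$ controls. The loss is at most $r\cdot(Y-X)$ plus $C$ times the number of blocked controls. Finally, $\|(Y-X)^+\|_1=\|(X-Y)^+\|_1$, since the entries of both $X$ and $Y$ sum to $T$. □

### 5.2. Gaussian Approximation and Estimation

By R2, the vector $(M_{t_1},\dots,M_{t_m})$ is within total variation $T^{-14}$ of the product of its marginals. Given this vector, the blocks are independent, and the law of block $a$ depends only on $M_{t_{a-1}}$ and $M_{t_a}$.

Replace the vector by its independent version and fill in the blocks by the same conditional laws, arbitrarily for impossible pairs. Informed policies reject after impossible histories. Doing this for all $K+1$ traces changes every probability by at most $\epsilon$. We use this modified process until the end of the proof of Theorem 4.1.

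Block $a$ is now a function of $(\eta_{a-1},\eta_a)$, where $\eta_0,\dots,\eta_m$ are independent. Here $\eta_a$ contains $M_{t_a}$ and the randomness used to fill block $a$, and $\eta_0$ contains only the random seed of the informed policy. Define

$$\bar Z_i=\mathbb E[Z\mid\eta_0,\dots,\eta_i],\qquad D_a=\bar Z_a-\bar Z_{a-1},$$

$$\Lambda_i=\sum_{a>i}\mathbb E D_aD_a^\top,\qquad \Sigma_i=\Lambda_i+\lambda^2I .$$

Only blocks $a$ and $a+1$ contribute to the martingale difference $D_a$. So $D_a$ is a function of $(\eta_{a-1},\eta_a)$, and $\|D_a\|\le CB$. For $t$ in block $i$,

$$N_t-\mathbb EN_t=\sum_{a\le i}D_a+O(B),\qquad F_t-\mathbb EF_t=\sum_{a>i}D_a+O(B).\tag{4}$$

We write $D^k_a$ for the corresponding differences in trace $k$.

We use the following theorem of Zaitsev (1987), in the coupling form stated by Berthet & Mason (2006). *A sum of independent centered vectors in $\mathbb R^n$, each of norm at most $\beta$, can for each $y>0$ be coupled with a centered Gaussian vector of the same covariance so that their distance exceeds $y$ with probability at most $C_ne^{-y/(C_n\beta)}$.*

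**Lemma 5.2.** *For each $i$, the sum $\sum_{a>i}D_a$ can be coupled with $\mathcal N(0,\Lambda_i)$ at distance at most $CB\ell$ w.h.p.*

*Proof.* Let $\mathcal E$ be generated by the $\eta_a$ with $a$ even. Each $D_a$ depends on one even and one odd index. Write the sum as $J+J'$, where $J=\sum_{a>i}\mathbb E[D_a\mid\mathcal E]$.

Grouped by even index, $J$ is a sum of independent centered vectors of norm at most $CB$. Grouped by odd index, $J'$ is such a sum conditionally on $\mathcal E$. Its conditional covariance has the form $\Gamma=\sum_{a\text{ odd}}\Gamma_a(\eta_{a-1},\eta_{a+1})$, and $\operatorname{Cov}J+\mathbb E\Gamma=\Lambda_i$.

Apply Zaitsev's theorem to $J$, and conditionally to $J'$. This gives independent standard Gaussian vectors $g,g'$ such that $J+J'$ is w.h.p. within $CB\ell$ of $(\operatorname{Cov}J)^{1/2}g+\Gamma^{1/2}g'$. Since $\|g'\|\le C\sqrt\ell$ w.h.p., it remains to show that $P=\Gamma^{1/2}$ and $Q=(\mathbb E\Gamma)^{1/2}$ satisfy $\|P-Q\|\le CB\sqrt\ell$ w.h.p.

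Apply (3) to $v^\top\Gamma v$, splitting the indices modulo $4$. W.h.p., $\big|\|Pv\|-\|Qv\|\big|\le\delta:=CB\sqrt\ell$ on $\mathcal V$. This extends to all unit vectors, because $\|P\|,\|Q\|\le CB\sqrt T$.

We finish with a fact about ellipsoids (cf. Goffin & Hoffman, 1983). Take unit eigenvectors $Pu=pu$ and $Qv=qv$. The form $f(w)=\|Pw\|^2-\|Qw\|^2$ satisfies $|f(u\pm v)|\le4\delta(p+q+\delta)$. Polarization gives

$$|p^2-q^2|\,|u\cdot v|\le2\delta(p+q+\delta).$$

Thus $|u^\top(P-Q)v|=|p-q|\,|u\cdot v|\le4\delta$ when $p+q\ge\delta$, and the same bound is trivial otherwise. Letting $u$ and $v$ range over orthonormal eigenbases gives $\|P-Q\|\le4n\delta$. □

**Lemma 5.3.** *If $K\ge2$, then w.h.p. $(1-C\ell^{-2})\Sigma_i\preceq\widehat\Sigma_i\preceq(1+C\ell^{-2})\Sigma_i$ for all $i$.*

*Proof.* Fix $i$ and $v\in\mathcal V$. Put $\sigma^2=v^\top\Lambda_iv$ and $d_a=v\cdot(D_a^1-D_a^2)$. By (4), the displacement of the walk over any interval of blocks is the corresponding sum of the $d_a$, up to $O(B)$.

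The predictable variation $Q$ of $\sum_{a>i}d_a$ is a sum of independent variables in $[0,CB^2]$, with mean $2\sigma^2$. By (3), $|\sqrt Q-\sqrt2\sigma|\le CB\sqrt\ell$ w.h.p.

Cut $(i,m]$ at the crossing times. Let $J$ be the sum, over the resulting pieces, of $(\sum_{a\in\text{piece}}d_a)^2$. Each completed piece contributes $(b+O(B))^2$, and an unfinished piece contributes $O(b^2)$. Hence

$$J=(1+O(\ell^{-2}))\,b^2\cdot(\text{number of crossings})+O(b^2).$$

We also have $J=\sum_{a>i}(2y_ad_a+d_a^2)$, where $y_a$ is the sum of the earlier terms in the current piece. The variable $y_a$ is predictable and $|y_a|\le Cb$. So $J-Q$ is a martingale with increments at most $CbB$ and predictable variation at most $Cb^2Q$. Freedman's inequality gives $|J-Q|\le Cb\sqrt\ell\,(\sigma+B\sqrt\ell)$ w.h.p.

Combining these estimates,

$$|q_i(v)-v^\top\Sigma_iv|\le C\big(\ell^{-2}\sigma^2+b\sqrt\ell\,\sigma+b^2\big)\le C\big(\ell^{-2}\sigma^2+\ell^3b^2\big)\le C\ell^{-2}\,v^\top\Sigma_iv .$$

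So $\Sigma_i$ has objective value at most $C\ell^{-2}$ in the program that defines $\widehat\Sigma_i$. It follows that

$$|v^\top(\widehat\Sigma_i-\Sigma_i)v|\le C\ell^{-2}\,v^\top\Sigma_iv\qquad(v\in\mathcal V).$$

Both matrices then have norm at most $CT\lambda^2$. Passing from $\mathcal V$ to the whole sphere adds an error of at most $C\lambda^2/T$, which is absorbed because $\Sigma_i\succeq\lambda^2I$. □

### 5.3. Epochs

The matrices $\Sigma_i$ decrease in $i$ and lie between $\lambda^2I$ and $CT\lambda^2I$. An *epoch* is a maximal run of blocks on which $\lfloor\ell^4\ln\det\Sigma_i\rfloor$ is constant. Epochs are deterministic, and there are at most $C\ell^5$ of them. They are used only in the analysis.

Fix an epoch, and let $s$ be its last block. Write $\|y\|_s=\|\Sigma_s^{-1/2}y\|$ and

$$h=\Big\|\frac1K\sum_k\sum_{a>s}D^k_a\Big\|_s+\frac1\ell .$$

The variable $h$ depends only on the historical traces.

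**Lemma 5.4.** *There is a coupling with a standard Gaussian vector $g\in\mathbb R^n$ under which $h\le\|g\|/\sqrt K+2/\ell$ w.h.p. Moreover, w.h.p., every period $t$ and block $i$ of the epoch satisfy*

$$\|\widehat Z_t-\bar Z_s\|_s\le h,\qquad\text{and, if }K\ge2,\quad (1-1/\ell)\Sigma_s\preceq\widehat\Sigma_i\preceq(1+1/\ell)\Sigma_s.\tag{5}$$

*Proof.* Apply Lemma 5.2 to each trace separately. The average of the resulting Gaussian vectors has law $\mathcal N(0,\Lambda_s/K)$, and $\Lambda_s\preceq\Sigma_s$. The coupling error is at most $CB\ell/\lambda\le1/\ell$ in $\|\cdot\|_s$. This proves the first claim.

The matrix $\Sigma_s^{-1/2}\Sigma_i\Sigma_s^{-1/2}$ dominates $I$ and has determinant at most $e^{\ell^{-4}}$. So $\Sigma_s\preceq\Sigma_i\preceq e^{\ell^{-4}}\Sigma_s$, and Lemma 5.3 gives the covariance bound.

The same inequality gives $\sum_{i<a\le s}\mathbb E\|D_a\|_s^2\le C\ell^{-4}$. Also $\|D_a\|_s\le C\ell^{-5}$. Bernstein's inequality, applied separately to even and odd $a$, yields $\|\sum_{i<a\le s}D_a\|_s\le C\ell^{-3/2}$ w.h.p., and likewise in each trace. By (4), for $t$ in block $i$,

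$$\widehat Z_t-\bar Z_s=\frac1K\sum_k\sum_{a>s}D_a^k+\frac1K\sum_k\sum_{i<a\le s}D_a^k-\sum_{i<a\le s}D_a+O(B).$$

The last three terms have total $\|\cdot\|_s$-norm at most $1/\ell$. □

Let $\mathbb P_s$ denote probability conditional on $\eta_0,\dots,\eta_s$ and on all variables of the historical traces. Let $G=\mathcal N(\bar Z_s,\Sigma_s)$.

We have $Z=\bar Z_s+D_{s+1}+\sum_{a>s+1}D_a$, where $D_a=0$ for $a>m$. The last sum is independent of the conditioning. Apply Lemma 5.2 to it, and add an independent $\mathcal N(0,\Sigma_s-\Lambda_{s+1})$ vector. Since $\|\Sigma_s-\Lambda_{s+1}\|\le2\lambda^2$, we obtain under $\mathbb P_s$ a vector $\zeta\sim G$ with

$$\mathbb P_s\big[\|Z-\zeta\|>C\lambda\sqrt\ell\,\big]\le\epsilon.\tag{6}$$

Let $\Omega_s$ be the event that (5) holds throughout the epoch, that $h\le\ell$, and that

$$\mathbb EF_{t_s,j}\le2\widehat F^1_{t_s,j}+CB\ell\quad\text{for all }j.\tag{7}$$

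This event is determined by the conditioning in $\mathbb P_s$. By Lemma 5.4 and (3), it fails with probability at most $\epsilon$.

### 5.4. Comparing Risks

For $y,p\ge0$ define

$$\Psi_y(p)=\inf_{0\le\vartheta<1}\ p^{\vartheta}\exp\frac{\vartheta y^2}{2(1-\vartheta)} .$$

This function is nondecreasing in both arguments and concave in $p$. It equals $1$ for $p\ge1$. Optimizing over $\vartheta$ gives

$$\Psi_y(e^{-z^2/2})=e^{-(z-y)_+^2/2}\qquad(z\ge0).$$

In particular, $\Psi_y(p)\ge\min(p,1)$ and $\Psi_y\circ\Psi_y=\Psi_{2y}$. By concavity, $\Psi_y(Cp)\le C\Psi_y(p)$ for $C\ge1$.

**Lemma 5.5.**

1. *Suppose two Gaussian laws on $\mathbb R^n$ have the same mean, and covariances with $(1-1/\ell)\Sigma\preceq\Sigma'\preceq(1+1/\ell)\Sigma$. Then the mass of any set under either law is at most $C$ times its mass under the other, plus $\epsilon$.*
2. *Let $\widetilde G=\mathcal N(\mu,\Sigma_s)$ with $\|\mu-\bar Z_s\|_s\le h$. If $\widetilde G(E)\le C(\widetilde G(E')+\epsilon)$, then $G(E)\le C'\,\Psi_{2h}(G(E')+\epsilon)$.*
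3. *For deterministic $p\ge\epsilon$, $\ \mathbb E\Psi_{2h}(p)\le C\ell^{n/2}p^\alpha$.*

*Proof.* For item 1, both laws give mass at least $1-\epsilon$ to the $\Sigma$-ellipsoid of radius $C\sqrt\ell$. On this ellipsoid the logarithm of their density ratio is bounded by a constant.

For item 2, the $q$-th moment of the likelihood ratio between $G$ and $\widetilde G$, in either direction, is at most $e^{q(q-1)h^2/2}$. Hölder's inequality with $q=1/(1-\vartheta)$ gives $G(E)\le\Psi_h(\widetilde G(E))$ and $\widetilde G(E')\le\Psi_h(G(E'))$. The hypothesis and the second inequality give $\widetilde G(E)\le2C\Psi_h(G(E')+\epsilon)$. Substitute this into the first.

For item 3 we may assume $p=e^{-z^2/2}$ with $0\le z\le C\sqrt\ell$. By Lemma 5.4, we may replace $2h$ by $2\|g\|/\sqrt K+4/\ell$ at an additive cost of $\epsilon\le p^\alpha$. By (2),

$$\|g\|^2+\big(z-4/\ell-2\|g\|/\sqrt K\big)_+^2\ \ge\ \alpha(z-4/\ell)_+^2\ \ge\ \alpha z^2-C .$$

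The Gaussian integral over $\|g\|\le z$ is therefore at most $Cz^ne^{-\alpha z^2/2}$. The remainder is at most $\mathbb P[\|g\|>z]\le C(1+z)^ne^{-z^2/2}$. □

From now on $Y_{uj}$ without an argument means $Y_{uj}(Z)$. The next lemma transfers the algorithm's estimated comparison of two controls to their true conditional risks.

**Lemma 5.6.** *Assume the setting of Theorem 4.1(b), and let $X$ be the counters at the end of block $s$. On $\Omega_s$, if ALG selected $u$ for type $j$ during the epoch, then for every $u'\ne u$,*

$$\mathbb P_s[Y_{uj}<X_{uj}-\Delta]\ \le\ C\,\Psi_{2h}\big(\mathbb P_s[Y_{u'j}<X_{u'j}+\Delta]+\epsilon\big).\tag{8}$$

*Proof.* Let $t$ be the last period of the epoch in which this selection was made. Let $X^-$ be the counters just before it, so that $X^-_{uj}=X_{uj}-1$ and $X^-_{u'j}\le X_{u'j}$. Put $\widetilde G=\mathcal N(\widehat Z_t,\Sigma_s)$.

*Two or more traces.* Let $E=\{z:Y_{uj}(z)<X_{uj}\}$ and $E'=\{z:Y_{u'j}(z)<X_{u'j}+1\}$. The selection rule gives $\widehat G_t(E)\le\widehat G_t(E')$. By (5) and Lemma 5.5(1), $\widetilde G(E)\le C(\widetilde G(E')+\epsilon)$. Lemma 5.5(2) then gives $G(E)\le C\Psi_{2h}(G(E')+\epsilon)$. Now (8) follows from (6) and Lemma 5.1(2), because $C\kappa\lambda\sqrt\ell+1\le\Delta$.

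*One trace, multi-secretary.* Let $v$ be the indicator vector of the types with higher reward than $j$. Define the affine functions

$$\phi_{\rm acc}(z)=S-v\cdot z-X^-_{{\rm acc},j},\qquad\phi_{\rm rej}(z)=v\cdot z+z_j-S-X^-_{{\rm rej},j}.$$

For $z\ge0$ and either control $w$, the quantity $Y_{wj}(z)-X^-_{wj}$ equals $\phi_w(z)$ clipped to $[-X^-_{wj},\,z_j-X^-_{wj}]$. At $z=Z$ this interval contains $0$. Hence

$$Y_{uj}<X_{uj}-\Delta\ \Rightarrow\ \phi_u(Z)<1-\Delta,\qquad\quad \phi_{u'}(Z)<\Delta\ \Rightarrow\ Y_{u'j}<X_{u'j}+\Delta.\tag{9}$$

At $z=\widehat Z_t$, the two scores sum to $1+\widehat F^1_{t,j}$, and so do the two values $\phi_w$. The selected score is at least half of this sum. It is positive, so it was not clipped from below. Therefore

$$\varphi:=\phi_u(\widehat Z_t)\ \ge\ \max\big\{\phi_{u'}(\widehat Z_t),\ \widehat F^1_{t,j}/2\big\}.$$

Let $\sigma_u,\sigma_{u'},\sigma$ be the standard deviations of $\phi_u,\phi_{u'},z_j$ under $G$. Since $\phi_u+\phi_{u'}-z_j$ is constant, $|\sigma_u-\sigma_{u'}|\le\sigma$.

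Suppose first that $\sigma_u\ge\ell^2\sigma$, so that $\sigma_{u'}/\sigma_u=1+O(\ell^{-2})$. Write $\bar\Phi$ for the standard normal tail. Lemma 5.5(1) in dimension one gives

$$\widetilde G(\phi_u<0)=\bar\Phi(\varphi/\sigma_u)\le C\bar\Phi(\varphi/\sigma_{u'})+\epsilon\le C\widetilde G(\phi_{u'}<0)+\epsilon .$$

Lemma 5.5(2), (6) and (9) now yield (8).

Suppose instead that $\sigma_u<\ell^2\sigma$. Block counts lie in $[0,2B]$, and only adjacent blocks are dependent. So $(\Lambda_s)_{jj}\le\operatorname{Var}F_{t_s,j}\le6B\,\mathbb EF_{t_s,j}$. With (7) and $\widehat F^1_{t_s,j}\le\widehat F^1_{t,j}\le2\varphi$, this gives $\sigma\le C(\lambda+\sqrt{B\varphi})$. By (5) and (6), except with $\mathbb P_s$-probability $2\epsilon$,

$$\phi_u(Z)\ge\varphi-(h+\ell)\sigma_u-C\lambda\sqrt\ell\ \ge\ \varphi-C\ell^3\big(\lambda+\sqrt{B\varphi}\big)\ \ge\ -CB\ell^8>1-\Delta .$$

By (9), the left side of (8) is at most $2\epsilon$, which suffices. □

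### 5.5. The Upper Bounds

PROOF OF THEOREM 4.1. (a) Let $W=\ell^6\sqrt{BT}$. By (4) and Azuma's inequality, w.h.p. $\|\widehat Z_t-Z\|\le C\sqrt{BT\ell}$ for all $t$. If $K\ge2$, Lemma 5.3 also gives $\|\widehat\Sigma_i\|\le C\ell^{10}BT$ w.h.p. On this event the set

$$\{z:\|Y(z)-Y(Z)\|_\infty\le W/(4U)\}$$

contains $\widehat Z_t$, and for $K\ge2$ it has $\widehat G_t$-mass at least $3/4$.

Suppose a type-$j$ request arrives when $X_{uj}+1>Y_{uj}+W$. Since $\sum_wX_{wj}+1\le Z_j=\sum_wY_{wj}$, some $u'$ has $Y_{u'j}-X_{u'j}>W/U$. If $K\ge2$, the risk of $u'$ is at most $1/4$ and that of $u$ is at least $3/4$. If $K=1$, the score of $u'$ is positive and that of $u$ is negative. In both cases $u$ is not selected. So the final counters satisfy $X_{uj}\le Y_{uj}+W$, and Lemma 5.1(3) gives (a).

(b) Let $X(t)$ and $X^\pi(t)$ count the selections of ALG and $\pi$ up to period $t$. Put $y=x/\gamma$, which is at least $\Delta$ when the constant in $\Pi$ is large enough. Define

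$$\mathcal B=\Big\{\max_{u,j}\big(X^\pi_{uj}(T)-Y_{uj}\big)>y\Big\}.$$

By Lemma 5.1(1), $\mathcal B\subseteq\{L^\pi>x\}$.

For an epoch with last block $s$ and a pair $(u,j)$, let $\mathcal A_{s,u,j}$ be the event that ALG selects $u$ for type $j$ during the epoch and

$$X_{uj}(t_s)>X^\pi_{uj}(t_s)+2Uy .$$

This event is determined by the conditioning in $\mathbb P_s$.

Both policies have processed the same number of type-$j$ requests. So on $\mathcal A_{s,u,j}$, some $u'$ satisfies $X^\pi_{u'j}(t_s)>X_{u'j}(t_s)+2y$. For this $u'$, the inequality $Y_{u'j}<X_{u'j}(t_s)+\Delta$ implies $\mathcal B$. Lemma 5.6 therefore gives

$$\mathbb P\big[\mathcal A_{s,u,j},\ Y_{uj}<X_{uj}(t_s)-\Delta\big]\le C\,\mathbb E\,\Psi_{2h}\big(\mathbb P_s[\mathcal B]+\epsilon\big)+\epsilon .$$

The variable $\mathbb P_s[\mathcal B]$ depends only on $\eta_0,\dots,\eta_s$, so it is independent of $h$. Jensen's inequality given $h$, followed by Lemma 5.5(3), bounds the right side by $C\ell^{n/2}(\mathbb P[\mathcal B]+\epsilon)^\alpha$.

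Now suppose that $\mathcal B$ fails and $X_{uj}(T)>Y_{uj}+(2U+1)y$. Take the last epoch in which ALG selects $u$ for type $j$, so that $X_{uj}(t_s)=X_{uj}(T)$. Then $Y_{uj}<X_{uj}(t_s)-\Delta$. Also $\mathcal A_{s,u,j}$ occurs, because $X^\pi_{uj}(t_s)\le Y_{uj}+y$. A union bound over epochs and pairs gives

$$\mathbb P\Big[\max_{u,j}\big(X_{uj}(T)-Y_{uj}\big)>(2U+1)y\Big]\le\mathbb P[\mathcal B]+C\ell^{5+n/2}(\mathbb P[\mathcal B]+\epsilon)^\alpha .$$

Apply Lemma 5.1(3) and return to the original process. Since $\alpha\ge1/5$, the terms involving $\epsilon$ total at most $C\ell^{5+n/2}T^{-12/5}\le T^{-2}$. □

PROOF OF COROLLARY 4.2. Markov's inequality and an infimum over $\pi$ give $\mathbb P[L^{\rm ALG}>Cx]\le\Pi(R_p/x)^\theta+T^{-2}$ for $x\ge\Pi\tau$. Integrate this up to $W'=\Pi\sqrt{\tau T}$, using $\int_1^{W'}x^{-\theta}\,dx\le(W')^{1-\theta}\ln W'$. Losses above $W'$ contribute $O(1)$, by part (a) and $L^{\rm ALG}\le CT$. □

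### 5.6. The Lower Bounds

It suffices to treat $\tau=1$. For general $\tau$, take the instances below with horizon $\lfloor T/\tau\rfloor$ (and with $R/\tau$ in place of $R$), repeat every arrival $\tau$ times, and multiply the stocks by $\tau$. The current type is a modulating chain with mixing time at most $\tau$, and the traces carry the same information as before. The arguments depend on the policy only through the fraction of the first batch that it accepts, so every bound on the loss is multiplied by $\tau$. Unused periods are filled with null requests.

PROOF OF THEOREM 4.3. Set

$$m=2\lfloor T/4\rfloor,\qquad\sigma=\tfrac12\sqrt m,\qquad z=\sqrt{1+2p\ln(\sqrt T/R)},$$

$$\nu=\frac{2z}{K+4},\qquad a=\lceil(z-\nu)\sigma\rceil,\qquad w=\lfloor\sigma/z\rfloor .$$

Note that $1\le z\le C\sqrt\ell$. The stock is $S=m/2+a+w$. The processes $\mathbb P_+$ and $\mathbb P_-$ have three phases:

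1. a batch of $w$ requests of reward $1$;
2. $m$ periods, each bringing a request of reward $2$ independently with probability $\frac12\pm\nu\sigma/m$, and a null request otherwise;
3. a batch of $2a+w$ requests of reward $1$.

Let $V$ be the number of reward-$2$ requests minus $m/2$, so that $\mathbb E_\pm V=\pm\nu\sigma$.

*Informed policies.* Under $\mathbb P_-$, accept whenever possible. The loss is at most $w$, and it is zero if $V\le a$. Under $\mathbb P_+$, reject the first batch and then accept whenever possible. The loss is at most $w$, and it is zero if $V\ge-a$. In each case Hoeffding's inequality bounds the probability of a positive loss by $e^{-z^2/2}$. Hence $R_p\le\sqrt T\,e^{-z^2/(2p)}\le R$.

*Trace-based policies.* Let $x$ be the number of requests accepted from the first batch. It is independent of $V$. If $V\ge a+w$, the reward-$2$ requests alone can exhaust the stock, and the loss is at least $x$. If $V\le-a-w$, all requests fit, and the loss is at least $w-x$.

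We use the classical binomial estimate, valid for large $N$, $q\in[\frac14,\frac34]$ and $0\le y\le N^{1/6}$:

$$\mathbb P\big[\operatorname{Bin}(N,q)\ge Nq+y\sqrt{Nq(1-q)}\,\big]\ge\frac{c\,e^{-y^2/2}}{1+y}.$$

Taking $y=z-2\nu+O(1/z)$ gives

$$\mathbb P_+[V\ge a+w]=\mathbb P_-[V\le-a-w]\ge cz^{-1}e^{-(z-2\nu)^2/2}.$$

Let $H$ be the event that the $K$ traces together contain at least $Km/2$ requests of reward $2$. Every outcome in $H$ is at least as likely under $\mathbb P_+$ as under $\mathbb P_-$. Since $\nu\sqrt K\le z/2$, the binomial estimate gives

$$\mathbb E_+x+\mathbb E_-(w-x)\ \ge\ w\,\mathbb P_-[H]\ \ge\ cwz^{-1}e^{-K\nu^2/2}.$$

By (2), the sum of the two regrets is at least

$$cwz^{-2}e^{-\alpha z^2/2}\ \ge\ c\,\ell^{-3/2}\sqrt T\,\big(R/\sqrt T\big)^{\theta}.\qquad\square$$

PROOF OF THEOREM 4.4. There are resources $\mathsf a,\mathsf b,\mathsf c$, a null type, and four types named by their rewards. Each accepted request uses one unit of every resource listed.

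| Type | $2$ | $1$ | $4$ | $8$ |
|---|---|---|---|---|
| Resources | $\mathsf a$ | $\mathsf a,\mathsf b$ | $\mathsf b,\mathsf c$ | $\mathsf c$ |

Each type uses consecutive resources, so the constraint matrix is totally unimodular. Its circuits can thus be scaled to have entries in $\{0,\pm1\}$. Since the rewards are distinct powers of two, the sign of $r\cdot g$ is determined by the most valuable type in the circuit. So R1 holds, and the hindsight solution serves the types greedily in decreasing order of reward.

Let $m=2\lfloor T/8\rfloor$ and $w=\lfloor\sqrt m\rfloor$. The stocks are $S_{\mathsf a}=S_{\mathsf c}=m/2+w$ and $S_{\mathsf b}=2w$. The arrivals, in order, are:

1. $w$ requests of type $1$;
2. a window of $m$ periods, each of type $2$ or null;
3. a window of $m$ periods, each of type $8$ or null;
4. $w$ requests of type $4$, followed by $w$ requests of type $1$.

The numbers of type-$4$ and type-$1$ requests accepted in hindsight are

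$$Y_4=\min\{w,\ (m/2+w-Z_8)^+\},\qquad Y_1=\min\{2w-Y_4,\ (m/2+w-Z_2)^+\}.$$

Call a window pattern *sparse* if it has at most $m/2-w$ non-null requests. A pattern generated by fair coins is sparse with some probability $q\ge c$. By symmetry, it has at least $m/2+w$ non-null requests with the same probability. Let $x$ be the number of requests that a policy accepts from the first batch, and consider two families of processes.

*Family I.* The type-$2$ window is a fixed sparse pattern, and the type-$8$ window uses fair coins. Then $Y_1=2w-Y_4\ge w$, and accepting whenever possible reproduces the hindsight solution. With probability $q$ we have $Y_1=2w$. On that event any policy loses at least $\gamma(w-x)$, by Lemma 5.1(1).

*Family II.* The type-$8$ window is a fixed sparse pattern, and the type-$2$ window uses fair coins. Then $Y_4=w$ and $Y_1\le w$. Rejecting the first batch and then accepting whenever possible reproduces the hindsight solution. With probability $q$ we have $Y_1=0$. On that event any policy loses at least $\gamma x$.

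In either family, draw the fixed pattern uniformly among the sparse patterns. With probability $q$, the random window of the single historical trace is also sparse. Given this event, the trace is a uniformly random pair of sparse patterns *in both families*. So $x$ has the same conditional mean $\bar x$ in both.

The online coins are independent of $x$ and of the trace. The average regrets in the two families are therefore at least $\gamma q^2(w-\bar x)$ and $\gamma q^2\bar x$. Hence some process in one of the families has regret at least $\gamma q^2w/2\ge c\sqrt T$. □
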